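\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{condition}{Condition}
\newtheorem*{problemO}{Problem $\mathcal O$}
\newtheorem*{problemR}{Problem $\mathcal R$}

\newcommand{\R}{\mathbb R}
\newcommand{\T}{^{\mathsf T}}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\cI}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\cO}{\mathcal O}
\newcommand{\cP}{\mathcal P}
\newcommand{\cR}{\mathcal R}
\newcommand{\cU}{\mathcal U}
\newcommand{\cW}{\mathcal W}
\newcommand{\cX}{\mathcal X}
\newcommand{\Acikmese}{A\c{c}{\i}kme\c{s}e}
\DeclareMathOperator{\interior}{int}

\title{A Short Proof of Lossless Convexification\\ for Semi-continuous Inputs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

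\begin{abstract}
  This paper gives a short proof of the lossless convexification theorem of
  Malyuta and \Acikmese{} for linear systems with semi-continuous inputs. A
  separation argument on a fixed time interval produces the primer vector, and
  an exchange argument shows that each input is either off or at full
  magnitude. The free-time nonsmooth maximum principle and the duality analysis
  of the original proof are not needed. One argument covers inactive state
  constraints and state constraints that are active on any set of measure
  zero. The original proof assumes that the cost multiplier is non-zero. The new
  proof also treats a zero cost multiplier, and an example shows that this case
  cannot be ignored.
\end{abstract}

\section{Introduction}

We give a new proof that a convex relaxation exactly solves a class of
mixed-integer optimal control problems. The integer variables in this class
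describe actuators that can be shut down but cannot be throttled to zero.

\begin{definition}
  An input $u$ is \emph{semi-continuous} if its norm is confined to
  $\{0\}\cup[\rho_1,\rho_2]$, where $0<\rho_1\le\rho_2$.
\end{definition}

Exact relaxations of this kind are called lossless convexifications. They were
first obtained for a single input that is always on
\cite{AcikmesePloen,AcikmeseBlackmore}. Several semi-continuous inputs with
non-overlapping pointing cones were treated in \cite{MSA}. Malyuta and
\Acikmese{} \cite[Theorems~1a and~1b]{MA} then allowed overlapping cones, unequal
bounds, running costs and state constraints. Their theorem is the subject of this
paper.

Later results obtain exactness from the geometry of the convex hull of the input
set, under hypotheses of their own \cite{Harris,Yang,Arenas}. In discrete time,
finite-dimensional convex analysis bounds the number of grid points at which a
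relaxation can fail \cite{LuoEchigo,LuoSpada}. We know of no proof of the theorem
of \cite{MA} other than the original. That proof starts from a free-time
nonsmooth maximum principle and uses transversality to show that the primer
vector is non-zero. It then analyzes the pointwise maximization through a dual
function with four families of Lagrange multipliers. A further argument handles
contact with the state constraint.

Our contribution is a self-contained proof in two short lemmas. The first freezes
a time interval and the states at its ends. What remains is a convex problem, so
separation supplies the primer vector. The second solves the pointwise
maximization by one chain of inequalities and an exchange of weights. The
ingredients are classical. Separation proofs for linear systems can be found in
\cite{LeeMarkus}, perturbation functions in \cite{RockafellarDuality}, and the
exchange is the greedy rule for the continuous knapsack problem
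\cite{Dantzig}. Working between contact times goes back to
\cite{AcikmeseBlackmore}. The relaxation, the input gains and the idea of ranking
inputs by gain are from \cite{MSA,MA}.

Sections~\ref{sec:problem} and~\ref{sec:lcvx} state the problem and the
results. Sections~\ref{sec:mp} and~\ref{sec:proof} contain the
proof. Section~\ref{sec:example} shows that the statement in \cite{MA} is false
if the assumption on the cost multiplier made in its proof is simply
omitted. Sections~\ref{sec:future} and~\ref{sec:conclusion} list open points and
conclude.

\emph{Notation}: $\|\cdot\|$ is the Euclidean norm, $r^+=\max\{r,0\}$, and
$\partial$ is the convex subdifferential. Intervals have positive length. For a
closed convex cone $\cU_i$, the normal cone at the origin is
$\cN_i=\{y:y\T u\le0\text{ for all }u\in\cU_i\}$, and $\cP_i(y)$ is the norm of
the projection $\pi$ of $y$ onto $\cU_i$. Since $y-\pi$ lies in $\cN_i$ and is
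orthogonal to $\pi$,
\begin{equation}
  \label{eq:projection}
  y\T u\le\cP_i(y)\|u\|\quad\text{for all }u\in\cU_i,
\end{equation}
with equality when $u$ is a non-negative multiple of $\pi$.

\section{Problem Definition}
\label{sec:problem}

The system has a state $x\in\R^n$ and $M$ inputs $u_i\in\R^d$, at most $K$ of
which may be on at once. Inputs are measurable, and the dynamics and input
constraints are imposed almost everywhere (a.e.).

\begin{problemO}
  Over $u_i$, $\gamma_i$ and $t_f$, minimize
  \[
    m(t_f,x(t_f))+\int_0^{t_f}\Big(\ell(x)+\zeta\sum_i\|u_i\|\Big)\dd t
  \]
  subject to
  \begin{subequations}
    \begin{gather}
      \dot x=Ax+B\textstyle\sum_iu_i+w,\quad x(0)=x_0,\quad x(t)\in\cX,\quad
      b(x(t_f))=0, \label{eq:dynamics}\\
      u_i\in\cU_i,\qquad\textstyle\sum_i\gamma_i\le K, \label{eq:shared}\\
      \gamma_i\in\{0,1\},\qquad
      \gamma_i\rho_1^i\le\|u_i\|\le\gamma_i\rho_2^i. \label{eq:binary}
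    \end{gather}
  \end{subequations}
\end{problemO}

Here $A$, $B$ and $w$ are constant, $K$ is a positive integer,
$\zeta\in\{0,1\}$ and $0<\rho_1^i\le\rho_2^i$. The function $\ell:\R^n\to\R$ and
the set $\cX$ are convex. The pointing cones $\cU_i=\{u:C_iu\le0\}$ may
overlap. It is further assumed in \cite{MA} that $m$ and $b$ are convex, that
$C_i$ has full row rank and that $\rho_1^i<\rho_2^i$. We do not use these
assumptions.

\section{Lossless Convexification}
\label{sec:lcvx}

This section states the results. The relaxation of \cite{MA} lets $\gamma_i$ be
fractional and replaces $\|u_i\|$ by a slack variable $\sigma_i$.

\begin{problemR}
  Over $u_i$, $\gamma_i$, $\sigma_i$ and $t_f$, minimize
  \[
    m(t_f,x(t_f))+\int_0^{t_f}\Big(\ell(x)+\zeta\sum_i\sigma_i\Big)\dd t
  \]
  subject to \eqref{eq:dynamics}, \eqref{eq:shared} and
  \begin{equation}
    \label{eq:relaxed}
    0\le\gamma_i\le1,\qquad\|u_i\|\le\sigma_i,\qquad
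    \gamma_i\rho_1^i\le\sigma_i\le\gamma_i\rho_2^i.
  \end{equation}
\end{problemR}

Write $c=(u_i,\gamma_i,\sigma_i)_{i=1}^M$ for the control, and $\cW$ for the
compact convex set defined by \eqref{eq:shared} and \eqref{eq:relaxed}. From now
on, fix any optimal solution $(t_f,x^*,c^*)$ of Problem~$\cR$. We call it
\emph{lossless} if, with $\gamma_i^*$ set to zero wherever $u_i^*=0$, it is
feasible and globally optimal for Problem~$\cO$. This reset changes neither the
inputs nor the state. It matters only for $\zeta=0$, when an idle input can carry
a positive $\gamma_i$ at no cost.

A \emph{contact time} is a time at which $x^*(t)\notin\interior\cX$. A \emph{free
  interval} is a compact interval in $[0,t_f]$ with no contact time. For a cost
multiplier $\alpha\in\{0,1\}$, the \emph{adjoint system} with \emph{primer
  vector} $y$ is
\begin{equation}
  \label{eq:adjoint}
  \dot\lambda=-A\T\lambda+v,\qquad v(t)\in\alpha\,\partial\ell(x^*(t)),\qquad
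  y=B\T\lambda,
\end{equation}
and the \emph{gain} of input $i$ is
\[
  \Gamma_i=(\cP_i(y)-\alpha\zeta)\rho_2^i.
\]

\begin{definition}
  A \emph{multiplier} on a free interval is a non-zero pair $(\alpha,\lambda)$,
  with $\lambda$ absolutely continuous, such that for a.e.\ $t$ in the interval
  \eqref{eq:adjoint} holds and $c^*(t)$ maximizes
  \[
    h(y(t),c)=\sum_i\big(y(t)\T u_i-\alpha\zeta\sigma_i\big)
  \]
  over $c\in\cW$. It is \emph{normal} if $\alpha=1$ and \emph{abnormal}
  otherwise. On an interval that has a normal multiplier, we discard the abnormal
  ones.
\end{definition}

The first three conditions below refer to a multiplier on its interval. The
numbering is that of \cite{MA}.

\begin{condition}
  \label{cond:observability}
  If $y$ vanishes on an interval, then $\lambda$ vanishes at its left endpoint.
\end{condition}

\begin{condition}
  \label{cond:zero}
  For a.e.\ $t$ and each $i$ with $y(t)\notin\interior\cN_i$: if $\Gamma_i(t)=0$,
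  then at least $K$ inputs have positive gain.
\end{condition}

\begin{condition}
  \label{cond:tie}
  For a.e.\ $t$ and each $i$ with $y(t)\notin\interior\cN_i$: if
  $\Gamma_i(t)=\Gamma_j(t)$ for some $j\ne i$, then at least $K$ inputs have a
  larger gain or at least $M-K$ inputs have a smaller gain.
\end{condition}

\begin{condition}
  \label{cond:time}
  The running cost $L(t)=\ell(x^*(t))+\zeta\sum_i\sigma_i^*(t)$ satisfies
  $L(t)+\nabla_tm(t_f,x^*(t_f))\ne0$ for all $t\in[0,t_f)$.
\end{condition}

\begin{theorem}
  \label{thm:main}
  Let the contact times have measure zero. Suppose that
  Conditions~\ref{cond:zero} and~\ref{cond:tie} hold for every multiplier, or
  just for one multiplier on each free interval. Then the solution of
  Problem~$\cR$ is lossless, and $\|u_i^*(t)\|\in\{0,\rho_2^i\}$ a.e.
\end{theorem}

Conditions~\ref{cond:observability} and~\ref{cond:time} play no part in
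Theorem~\ref{thm:main}. They serve only to exempt some multipliers from the test.

\begin{theorem}
  \label{thm:exempt}
  Let the contact times have measure zero, let
  Condition~\ref{cond:observability} hold for every multiplier, and let
  Condition~\ref{cond:time} hold. If Conditions~\ref{cond:zero}
  and~\ref{cond:tie} hold for those multipliers whose primer vector vanishes on
  no interval, then the conclusions of Theorem~\ref{thm:main} hold.
\end{theorem}

\subsection{Discussion of the Conditions}
\label{sec:discussion}

Theorems~1a and~1b of \cite{MA} assume all four conditions, and a set of contact
times that is empty or discrete, hence of measure zero. To see that they are
contained in the results above, three conventions of \cite{MA} must be made
explicit.

\emph{Normality.} The adjoint system and gains in \cite{MA} are those with
$\alpha=1$, and the proof of \cite[Lemma~1]{MA} assumes that the cost multiplier
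is non-zero. Under this assumption all abnormal multipliers are discarded, so our
conditions concern exactly the adjoint system and gains of \cite{MA}. Our
theorems also apply without the assumption, with the gains for $\alpha=0$.

\emph{Zero and equal gains.} In \cite{MA}, each of Conditions~\ref{cond:zero}
and~\ref{cond:tie} has two alternatives. Alternative (a) says that the premise of
our implication occurs only on a null set, which gives our version at
once. Alternative (b) asks for its conclusion on every interval on which
$\Gamma_i=0$, respectively $\Gamma_i=\Gamma_j$. The gains are continuous, so this
gives our version outside the boundary of a closed set, which is nowhere
dense. Failure on a nowhere dense set of positive measure is excluded by
assumption in \cite[Section~7]{MA}.

\emph{Choice of primer vector.} The conditions of \cite{MA} may be checked on the
costate of the computed solution, or on all solutions of the adjoint system. The
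costate restricts to a multiplier on each free interval, and every multiplier
extends to a solution of \eqref{eq:adjoint} on $[0,t_f]$. Hence
Theorem~\ref{thm:main} covers both uses. Theorem~\ref{thm:exempt} allows one to
leave out degenerate solutions such as $\lambda\equiv0$. In \cite{MA}, ruling
these out is the only use of strong observability, which is
Condition~\ref{cond:observability}, and of Condition~\ref{cond:time}.

\section{Convex Maximum Principle}
\label{sec:mp}

This section constructs the multipliers from two standard facts. A convex subset
of $\R^{n+1}$ that misses the origin lies in a closed half-space whose boundary
contains the origin \cite[Theorem~11.3]{Rockafellar}. A finite continuous convex
function on a Hilbert space has a subgradient at every point
\cite[Chapter~I, Proposition~5.2]{EkelandTemam}.

\begin{lemma}
  \label{lem:multiplier}
  Every free interval $\cI=[\tau_1,\tau_2]$ has a multiplier.
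\end{lemma}

\begin{proof}
  For a measurable $c:\cI\to\cW$, let $x_c$ be the trajectory starting from
  $x^*(\tau_1)$, and let $J(c)=\int_\cI(\ell(x_c)+\zeta\sum_i\sigma_i)\dd t$.
  Then $x_c$ is affine in $c$ and $J$ is convex.

  \emph{Step 1: the endpoint.} No $c$ has both $x_c(\tau_2)=x^*(\tau_2)$ and
  $J(c)<J(c^*)$. Otherwise, for small $\varepsilon>0$, the control
  $c^*+\varepsilon(c-c^*)$ would have the same two properties and keep the state
  in $\cX$, and using it on $\cI$ would improve the optimal solution. Thus the
  convex set of all pairs $(x_c(\tau_2)-x^*(\tau_2),r)$ with $r>J(c)-J(c^*)$
  misses the origin. Separation gives $(\alpha,p)\ne0$ such that
  \begin{equation}
    \label{eq:separation}
    c^*\text{ minimizes }\alpha J(c)-p\T x_c(\tau_2).
  \end{equation}
  Here $\alpha\ge0$ because $r$ is unbounded above, so we can scale to
  $\alpha\in\{0,1\}$.

  \emph{Step 2: the state cost.} All the $x_c$ stay in one open ball. Replacing
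  $\ell$ by the supremum of its supporting affine functions at points of that
  ball changes nothing there and makes $\ell$ Lipschitz. For
  $z,q\in L^2(\cI;\R^n)$, put
  \[
    F(c,z)=\alpha\int_\cI\Big(\ell(z)+\zeta\sum_i\sigma_i\Big)\dd t
    -p\T x_c(\tau_2),\qquad
    \varphi(q)=\inf_cF(c,x_c+q).
  \]
  The function $\varphi$ is convex and Lipschitz, and $\varphi(0)=F(c^*,x^*)$ by
  \eqref{eq:separation}. Let $v\in L^2$ be a subgradient of $\varphi$ at $0$.
  Solve $\dot\lambda=-A\T\lambda+v$ with $\lambda(\tau_2)=p$, and put
  $y=B\T\lambda$. Integrating
  $\frac{\mathrm d}{\mathrm dt}(\lambda\T x_c)=v\T x_c+y\T\sum_iu_i+\lambda\T w$
  gives
  \begin{equation}
    \label{eq:identity}
    F(c,z)-\int_\cI v\T(z-x_c)\dd t
    =\int_\cI\big(\alpha\ell(z)-v\T z-h(y,c)\big)\dd t+\text{const},
  \end{equation}
  with a constant independent of $(c,z)$. By the subgradient inequality at
  $q=z-x_c$, the left side is at least $\varphi(0)$. It is therefore minimized by
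  $(c^*,x^*)$.

  It follows that $(c^*(t),x^*(t))$ minimizes the integrand on the right for
  a.e.\ $t$. Otherwise some point of a countable dense subset of $\cW\times\R^n$
  would do better on a set of positive measure, and switching to it there would
  lower the integral. Minimality in $z$ says that
  $v(t)\in\alpha\,\partial\ell(x^*(t))$. Minimality in $c$ says that $c^*(t)$
  maximizes $h(y(t),\cdot)$.
\end{proof}

\section{Lossless Convexification Proof}
\label{sec:proof}

This section proves Theorem~\ref{thm:main}. All that remains is to examine a
single instant, so we omit the time argument.

\begin{lemma}
  \label{lem:exchange}
  Let $c$ maximize $h(y,\cdot)$ over $\cW$, and let the implications in
  Conditions~\ref{cond:zero} and~\ref{cond:tie} hold at $y$. If $u_i\ne0$, then
  $\gamma_i=1$ and $\|u_i\|=\rho_2^i$.
\end{lemma}

\begin{proof}
  By \eqref{eq:projection} and \eqref{eq:relaxed}, each input $j$ satisfies
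  \begin{equation}
    \label{eq:chain}
    y\T u_j-\alpha\zeta\sigma_j
    \le\cP_j(y)\|u_j\|-\alpha\zeta\sigma_j
    \le(\cP_j(y)-\alpha\zeta)\sigma_j
    \le\Gamma_j^+\gamma_j.
  \end{equation}
  Conversely, for any weights $g\in[0,1]^M$ with $\sum_jg_j\le K$, the function
  $h(y,\cdot)$ takes the value $\sum_j\Gamma_j^+g_j$ on $\cW$. To see this, turn
  off the inputs with $\Gamma_j\le0$. Give each other input the weight $g_j$, the
  magnitude and slack $g_j\rho_2^j$, and the direction of the projection of $y$
  onto $\cU_j$. Hence equality holds throughout \eqref{eq:chain}, and $\gamma$
  maximizes $\sum_j\Gamma_j^+g_j$ among such weights. In particular,
  \begin{equation}
    \label{eq:exchange}
    \Gamma_k>0\text{ and }\gamma_k<1\quad\Longrightarrow\quad
    \sum_{j:\,\Gamma_j\ge\Gamma_k}\gamma_j=K,
  \end{equation}
  since otherwise we could raise $\gamma_k$, using either spare capacity or weight
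  taken from an input of smaller gain.

  Now let $u_i\ne0$, so that $\sigma_i>0$ and $\gamma_i>0$. Equality in
  \eqref{eq:chain} gives $\Gamma_i\ge0$ and $y\T u_i\ge0$. Thus
  $y+\varepsilon u_i\notin\cN_i$ for all $\varepsilon>0$, so
  $y\notin\interior\cN_i$ and both conditions apply to $i$.

  If $\Gamma_k>\Gamma_i$, the sum in \eqref{eq:exchange} omits $\gamma_i$ and is
  less than $K$, so $\gamma_k=1$. Therefore fewer than $K$ inputs have a gain
  above $\Gamma_i$. Condition~\ref{cond:zero} now gives $\Gamma_i>0$. By
  Condition~\ref{cond:tie}, either no other input ties with $i$, or at least
  $M-K$ inputs have a smaller gain. In both cases at most $K$ inputs, including
  $i$, have gain at least $\Gamma_i$. If $\gamma_i<1$, their weights would sum to
  less than $K$, contradicting \eqref{eq:exchange}. So $\gamma_i=1$. Since
  $\Gamma_i>0$, equality in \eqref{eq:chain} forces $\|u_i\|=\sigma_i=\rho_2^i$.
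\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The non-contact times form a relatively open subset of $[0,t_f]$, so countably
  many free intervals cover almost all of $[0,t_f]$. By
  Lemma~\ref{lem:multiplier} and the hypothesis, each has a multiplier that
  satisfies Conditions~\ref{cond:zero} and~\ref{cond:tie}. By
  Lemma~\ref{lem:exchange}, at a.e.\ time each non-zero $u_i^*$ has
  $\gamma_i^*=1$ and norm $\rho_2^i$. Setting the other $\gamma_i^*$ to zero gives
  a feasible solution of Problem~$\cO$. Its cost is at most the optimal cost of
  Problem~$\cR$, because $\|u_i^*\|\le\sigma_i^*$. No feasible solution of
  Problem~$\cO$ costs less, because taking $\sigma_i=\|u_i\|$ makes it feasible
  for Problem~$\cR$ at the same cost.
\end{proof}

\subsection{The Case of a Vanishing Primer Vector}

The proof of Theorem~\ref{thm:main} is complete, and it never varied $t_f$. For
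Theorem~\ref{thm:exempt} we use one time shift to select a multiplier with
$\lambda\ne0$. Step~2 of Lemma~\ref{lem:multiplier} turns any non-zero pair
$(\alpha,p)$ satisfying \eqref{eq:separation} into a multiplier with
$\lambda(\tau_2)=p$. Conversely, every multiplier satisfies \eqref{eq:separation}
with $p=\lambda(\tau_2)$, by \eqref{eq:identity} with $z=x_c$.

\begin{proof}[Proof of Theorem~\ref{thm:exempt}]
  Almost every $\tau_2\in(0,t_f)$ is a non-contact time and a Lebesgue point of
  $L$. Fix such a $\tau_2$. Take $\cI=[\tau_1,\tau_2]$ so short that every $x_c$
  stays in $\interior\cX$, and put
  \[
    V(e)=\inf\{J(c)-J(c^*):x_c(\tau_2)=x^*(\tau_2)+e\}.
  \]
  This function is convex and bounded below, and $V(0)=0$. Statement
  \eqref{eq:separation} says that $p\T e\le\alpha V(e)$ wherever $V$ is finite.

  Suppose that \eqref{eq:separation} holds only with $p=0$. Taking $\alpha=0$
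  shows that the domain of $V$ has no supporting hyperplane at $0$, so $V$ is
  finite near $0$. Taking $\alpha=1$ shows that $\partial V(0)=\{0\}$. A convex
  function with a unique subgradient at a point is differentiable there
  \cite[Theorem~25.1]{Rockafellar}, so $V(e)=o(\|e\|)$. Since $x^*$ is Lipschitz,
  for small $\varepsilon$ of either sign we can reach $x^*(\tau_2+\varepsilon)$ at
  time $\tau_2$ for an extra cost $o(\varepsilon)$. Continuing with
  $c^*(t+\varepsilon)$ gives a feasible trajectory that ends at $x^*(t_f)$ at time
  $t_f-\varepsilon$. The total cost changes by
  \[
    -\varepsilon\big(L(\tau_2)+\nabla_tm(t_f,x^*(t_f))\big)+o(\varepsilon).
  \]
  By Condition~\ref{cond:time} this can be made negative, a contradiction.

  So $\cI$ has a multiplier with $\lambda(\tau_2)\ne0$. It can be taken normal if
  $\cI$ has a normal multiplier, since \eqref{eq:separation} for $(1,0)$ and
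  $(0,p)$ implies \eqref{eq:separation} for $(1,p)$. Move $\tau_1$ towards
  $\tau_2$ until $\lambda$ has no zero on $\cI$. No move is needed if $\alpha=0$,
  as \eqref{eq:adjoint} is then homogeneous. By
  Condition~\ref{cond:observability}, $y$ vanishes on no subinterval of $\cI$, so
  Lemma~\ref{lem:exchange} applies a.e.\ on $\cI$.

  Hence $\tau_2$ is not a density point of the set of times at which $c^*$
  violates the conclusion of Lemma~\ref{lem:exchange}. This holds for a.e.\
  $\tau_2$, so that set is null by the Lebesgue density theorem. The cost
  comparison in the proof of Theorem~\ref{thm:main} finishes the argument.
\end{proof}

\section{An Abnormal Example}
\label{sec:example}

This section shows that, without normality, it is not enough to impose the four
conditions for $\alpha=1$. Take $n=d=3$, $M=2$, $K=1$, either value of $\zeta$,
and
\begin{gather*}
  A=0,\quad B=I,\quad w=(-3,-2,1),\quad x_0=0,\quad x(t_f)=(0,0,1),\quad
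  \cX=\R^3,\\
  C_1=\begin{bmatrix}-1&0&0\end{bmatrix},\quad
  C_2=\begin{bmatrix}4&-3&0\end{bmatrix},\quad
  \rho_1^1=\rho_1^2=1,\quad\rho_2^1=3,\quad\rho_2^2=5,\\
  m=t_f,\qquad\ell(x)=x_2^2+x_3.
\end{gather*}
These data meet all the standing assumptions of \cite[Section~2]{MA}.

The projections of $(1,0,0)$ onto $\cU_1$ and $\cU_2$ are $(1,0,0)$ and
$\frac3{25}(3,4,0)$. So in Problem~$\cR$ the first coordinate of $u_i$ is at most
$3\gamma_i$, and $\dot x_1\le0$. The boundary conditions force equality a.e.,
which means that
\[
  \gamma_1+\gamma_2=1,\qquad u_1=\gamma_1(3,0,0),\qquad u_2=\gamma_2(3,4,0),
  \qquad\sigma_i=\gamma_i\rho_2^i.
\]
Then $\dot x_3=1$ and $\dot x_2=4\gamma_2-2$, so $t_f=1$ and
$\int_0^1\gamma_2\dd t=\frac12$. The cost equals
$\frac32+4\zeta+\int_0^1x_2^2\dd t$. The unique optimal solution therefore has
$x_2\equiv0$ and $\gamma_1=\gamma_2=\frac12$. Both inputs are on at all times, so
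it is infeasible for Problem~$\cO$.

Yet the conditions hold for every solution of \eqref{eq:adjoint} with
$\alpha=1$. Condition~\ref{cond:observability} holds because $y=\lambda$.
Condition~\ref{cond:time} reads $t+4\zeta+1\ne0$. Since $v=(0,0,1)$, the first
two coordinates of $y$ are constant and the third is $s=t+\text{const}$. Both
cones contain the whole third axis, so $\cP_i(y)=(k_i^2+s^2)^{1/2}$ for constants
$k_i$. Each of $\Gamma_1$, $\Gamma_2$ and $\Gamma_2-\Gamma_1$ is analytic and
unbounded on each of the half-lines $s>0$ and $s<0$, and so has at most countably
many zeros. Thus Conditions~\ref{cond:zero} and~\ref{cond:tie} hold, even in form
(a).

By Lemma~\ref{lem:exchange}, no interval has a normal multiplier. The abnormal
multiplier $\lambda\equiv(1,0,0)$ has $\Gamma_1=\Gamma_2=3$, and
Condition~\ref{cond:tie} with $\alpha=0$ detects the failure.

\section{Future Work}
\label{sec:future}

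Two questions raised in \cite{MA} are not settled here. One is to allow a state
constraint that is active on a set of positive measure. The other concerns the
assumption on nowhere dense sets. Our proofs do not use it, but
Section~\ref{sec:discussion} uses it to pass from the interval form of
alternative (b) to Conditions~\ref{cond:zero} and~\ref{cond:tie}. It would be
useful to know for which running costs this passage is automatic.

\section{Conclusion}
\label{sec:conclusion}

Lossless convexification for semi-continuous inputs follows from two
observations. On a fixed interval away from the state constraint, convexity alone
provides a primer vector. At each instant, the relaxed control then solves a
continuous knapsack problem in the gains, and the conditions on zero and equal
gains leave no active input with a fractional weight.

\end{document}
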